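# On the Optimal Convergence Rate of Multi-Server Federated Learning with Overlapping Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-server federated learning (FL), regional servers exchange information only through clients in their overlapping areas. Qu et al. analyzed MS-FedAvg on this architecture for non-convex losses. Their bound needs a regional heterogeneity assumption, and its leading term, like those of later methods, is governed by the average gradient variance. We remove the assumption and determine the optimal leading term, up to absolute constants, for every connected coverage pattern, all server capacities and all noise levels. Under full participation, the factor $N^{-2}\sum_i\sigma_i^2$ is replaced by $N^{-3}(\sum_k k^{1/3}\sigma_{(k)}^{4/3})^{3/2}$, where $\sigma_{(1)}\ge\dots\ge\sigma_{(N)}$ are the clients' noise levels. This factor is up to $N$ times smaller and is not equivalent to any power mean. Under partial participation, the same expression yields an order-optimal biased strategy. The lower bound covers all randomized algorithms with adaptive client selection. If the losses satisfy only a one-sided smoothness inequality, we determine the asymptotic minimax error exactly, including its constant $\sqrt2$.

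## 1 Introduction

Phones and sensors hold data that are costly or sensitive to move. FL [2] trains a shared model while leaving these data in place. Training takes many rounds, so a distant central server can dominate the running time.

One remedy is to use several nearby servers whose coverage areas overlap [3]. Qu et al. [1] proposed MS-FedAvg for this architecture. Their main theorem gives a $T^{-1/2}$ rate for non-convex losses. It allows a different noise level in each region, and it assumes that local and regional gradients stay close along the trajectory. They also introduced biased participation, but left the best bias undetermined.

Methods for general networks need no heterogeneity assumption [5]–[7], and their leading term is order-optimal when all clients are equally noisy. For unequal noise, the sharpest published bounds we know depend on the variance of the averaged gradient, with equal [7] or optimized [8] batch sizes.

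This variance is not the right quantity when every local gradient is Lipschitz. A small group of noisy clients contributes a slowly varying part of the global gradient, so its samples can be averaged for a long time. The difficulty is that different groups need different time scales, and their errors accumulate. We determine exactly how they accumulate. Our contributions are:

1) We propose MS-FedCast, in which each client has its own averaging window and evaluates gradients on a forecast of the model's path.

2) We prove a rate for full and partial participation without any heterogeneity assumption. At high accuracy it saves a factor of up to $N$ in rounds over the variance-based bounds.

3) We prove a lower bound that matches both noise terms, with no logarithmic gap. It identifies an order-optimal biased participation strategy for every coverage pattern.

4) Under one-sided smoothness we find the exact leading constant. We also show that Lipschitz gradients permit a strictly smaller one, even for equal noise levels.

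Sections 2 and 3 describe the model and the algorithm, and Section 4 states the results. Sections 5–8 cover their interpretation, latency, related work and conclusions. All proofs are in the appendices.

## 2 Preliminary of Multi-Server FL

There are $N$ clients, and the objective is
$$f(w)=\frac1N\sum_{i=1}^N F_i(w),\qquad f(w_0)-\inf f\le\Delta .$$
Server $m\in\{1,\dots,M\}$ covers a region $\mathcal N_m$ of $N_m$ clients. The regions cover all clients. The *overlap graph*, which joins servers with intersecting regions, is connected. A round proceeds as follows:

1) Server $m$ activates at most $K_m$ clients of $\mathcal N_m$, where $1\le K_m\le N_m$.

2) An active client may download from any server covering it, and evaluates at most $E$ stochastic gradients.

3) It uploads to the servers that activated it.

Full participation means $K_m=N_m$. Let $\mathcal P\subseteq[0,1]^N$ be the convex hull of the indicator vectors of all possible active sets. Its elements are the feasible participation rates. Put $\varrho=\max_m N_m/K_m$. Uniform sampling gives each client a rate of at least $1/\varrho$, and rates can always be lowered, so $\varrho^{-1}\mathbf 1\in\mathcal P$.

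A server can read a vector from a neighbor by activating a client in their overlap. Along a spanning tree, the servers can therefore add up one vector each and return the sum to all servers. Let $H\ge1$ be the number of rounds this takes, rounded up to a power of two. Always $H\le4M$. Under full participation, $H\le\max\{1,4\,\mathrm{diam}\}$, where $\mathrm{diam}$ is the diameter of the overlap graph.

## 3 Multi-Server FL with Forecast Windows (MS-FedCast)

We first turn participation rates into a periodic schedule.

**Lemma 1.** *Let $p\in\mathcal P$ be positive, and let $q_i$ be the power of two in $[2/p_i,4/p_i)$. There is a schedule respecting all capacities in which each client $i$ is activated by a fixed home server once every $q_i$ rounds.*

*Proof.* See Appendix A. □

The algorithm makes $S$ updates, where $S$ is a power of two. Client $i$ has a window $\tau_i=2^{j_i}$ with $\max\{1,q_i/H\}\le\tau_i\le S$. Set $w_t=w_0$ for $t<0$. The blocks of level $j$ are
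$$I_{j,b}=\{b2^j,\dots,(b+1)2^j-1\},\qquad b\in\mathbb Z .$$
For $t\in I_{j,b}$, the level-$j$ forecast of $w_t$ is
$$\hat w^j_t=w_a+\frac{t-a}{2^j}\,(w_a-w_{a-2^j}),\qquad a=(b-1)2^j. \tag{1}$$
It is available when the preceding block begins.

**Algorithm 1 (MS-FedCast).** For $t=-S,\dots,S-1$:

1. Run the next $H$ rounds of the schedule. When client $i$ is due, put $b=\lfloor t/\tau_i\rfloor+1$. If $0\le b<S/\tau_i$, its home server draws $s$ uniformly from $I_{j_i,b}$ and sends it $\hat w_s^{j_i}$. The client returns the mean of $E$ stochastic gradients at this point.
2. Let $g_{i,b}$ denote the mean of the $H\tau_i/q_i$ replies of client $i$ for block $b$. It is complete before that block begins.
3. If $t\ge0$, use $H$ relay rounds to form $G_t=\frac1N\sum_i g_{i,\lfloor t/\tau_i\rfloor}$. Every server sets $w_{t+1}=w_t-\eta G_t$.

Output $w_{\rm out}$, drawn uniformly from $w_0,\dots,w_{S-1}$.

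The algorithm uses $3HS$ rounds. Clients keep no state, and no final aggregation is needed.

## 4 Convergence Analysis of MS-FedCast

**Assumption 1** (Lipschitz Gradient). Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2** (Unbiased Gradients). Each evaluation uses a fresh independent sample $\xi$, and $\mathbb E\nabla F_i(w,\xi)=\nabla F_i(w)$.

**Assumption 3** (Bounded Variance). $\mathbb E\|\nabla F_i(w,\xi)-\nabla F_i(w)\|^2\le\sigma_i^2$, where $\sigma_i>0$.

The regional noise levels of [1] are a special case. We do not use the fourth assumption of [1], which bounds regional heterogeneity.

For positive $p\in\mathcal P$, put $v_i=\sigma_i^2/p_i$. Sort these numbers as $v_{(1)}\ge\dots\ge v_{(N)}$, and let $\pi_i$ be the rank of client $i$. Define
$$V(p)=\frac1{N^2}\sum_i v_i,\qquad J(p)=\sum_{k=1}^N k^{1/3}v_{(k)}^{2/3},\qquad \Lambda(p)=\frac{J(p)^{3/2}}{N^3}.$$
Here $V$ is the usual variance factor, and $\Lambda$ will replace it. They satisfy
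$$\frac VN\le\Lambda\le\frac1{N^3}\Big(\sum_i\sqrt{v_i}\Big)^2\le V. \tag{2}$$
The three inequalities follow from $\sum_i v_i\le(\sum_i v_i^{2/3})^{3/2}$, from $k\sqrt{v_{(k)}}\le\sum_i\sqrt{v_i}$, and from Cauchy–Schwarz. Let $\Lambda^*$ and $V^*$ be the minima over $\mathcal P$. Both are attained at positive vectors.

The key lemma shows that the errors of different window lengths add in squares. Let $\mu_j$ be the fraction of clients with window $2^j$, and put
$$Q^2=\sum_j(2^j\mu_j)^2,\qquad \nu=\frac1{N^2EH}\sum_i\frac{\sigma_i^2q_i}{\tau_i}.$$

**Lemma 2.** *Under Assumptions 1–3,*
$$\sum_{t=0}^{S-1}\mathbb E\|G_t-\nabla f(w_t)\|^2\le2S\nu+1060L^2Q^2\sum_{t=0}^{S-1}\mathbb E\|w_{t+1}-w_t\|^2 .$$

*Proof.* See Appendix A. □

Given $T$ rounds, let $S$ be the largest power of two with $3HS\le T$. Write $\lceil\cdot\rceil_2$ for rounding up to a power of two. We choose
$$\tau_i=\min\Big\{S,\Big\lceil\max\Big\{1,\frac{q_i}H,\lambda\Big(\frac{v_i}{\pi_i}\Big)^{1/3}\Big\}\Big\rceil_2\Big\},\quad
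\lambda=\frac1{12H}\sqrt{\frac{T\sqrt J}{NEL\Delta}},\quad \eta=\frac1{34LQ}. \tag{3}$$

### 4.1 Convergence Analysis for Full Client Participation

**Theorem 1.** *Suppose Assumptions 1–3 hold, participation is full, and $T\ge\max\{3H,24\}$. With $p=\mathbf1$ and the choice (3),*
$$\mathbb E\|\nabla f(w_{\rm out})\|^2\le193\sqrt{\frac{L\Delta}{N^3ET}}\Big(\sum_{k=1}^Nk^{1/3}\sigma_{(k)}^{4/3}\Big)^{3/4}+\frac{48\sum_i\sigma_i^2}{N^2ET}+\frac{408(H+4)L\Delta}{T}.$$

*Proof.* This is the case $p=\mathbf 1$ of Theorem 2. □

**Remark 1.** Equal noise levels give linear speedup in the total number $N$ of clients. If $n$ clients have noise $\sigma$ and the others have negligible noise, then $V\asymp n\sigma^2/N^2$ while $\Lambda\asymp n^2\sigma^2/N^3$. With one noisy region among $M$ equal ones, the leading term of the round complexity falls by a factor of order $M$.

**Remark 2.** No power mean of the $\sigma_i$ is equivalent to $\sqrt{N\Lambda}$. A single noisy client rules out every mean but the arithmetic one. For $\sigma_{(k)}=1/k$, we have $N^3\Lambda\asymp\log^{3/2}N$, whereas the arithmetic mean gives $\log^2N$.

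### 4.2 Convergence Analysis for Partial Client Participation

**Theorem 2.** *Suppose Assumptions 1–3 hold, $p\in\mathcal P$ is positive, and $T\ge\max\{3H,24/\min_ip_i\}$. With the choice (3),*
$$\mathbb E\|\nabla f(w_{\rm out})\|^2\le193\sqrt{\frac{L\Delta\Lambda(p)}{ET}}+\frac{48V(p)}{ET}+\frac{408L\Delta}{T}\Big(H+\frac4N\sum_i\frac1{p_i}\Big).$$

*Proof.* See Appendix B. □

For the biased strategy, let $p$ be the average of a minimizer of $\Lambda$, a minimizer of $V$, and $\varrho^{-1}\mathbf1$. Then $\Lambda(p)\le3\Lambda^*$, $V(p)\le3V^*$ and $1/p_i\le3\varrho$. If $T<\max\{3H,72\varrho\}$, return $w_0$ instead, which satisfies $\|\nabla f(w_0)\|^2\le2L\Delta$.

**Corollary 1.** *For every $T\ge1$, this strategy achieves*
$$\mathbb E\|\nabla f(w_{\rm out})\|^2=O\Big(\sqrt{\frac{L\Delta\Lambda^*}{ET}}+\frac{V^*}{ET}+\frac{(H+\varrho)L\Delta}T\Big).$$

**Remark 3.** Overlaps affect the leading term only by enlarging $\mathcal P$. Suppose the $n$ noisy clients of Remark 1 are all covered by exactly the same $r$ servers, each of capacity $K\le n/r$. Then $\Lambda^*\asymp n^3\sigma^2/(rKN^3)$.

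### 4.3 Lower Bound for All Participation Strategies

We allow any randomized algorithm that accesses the losses through stochastic gradients. It may choose active sets and query points adaptively. Let $\mathcal R(T)$ be the minimax value of $\mathbb E\|\nabla f(w_{\rm out})\|^2$ after $T$ rounds under Assumptions 1–3, with a supremum taken over the dimension.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all coverage patterns, capacities and noise levels, and all $T\ge1$,*
$$\mathcal R(T)\ge c_0\min\Big\{L\Delta,\ \sqrt{\frac{L\Delta\Lambda^*}{ET}}+\frac{V^*}{ET}\Big\}.$$
*This holds even if all information is shared instantly.*

*Proof.* See Appendix C. □

**Corollary 2.** *If $T\ge(H+\varrho)^2EL\Delta/\Lambda^*$, the bound of Theorem 3 equals $\mathcal R(T)$ up to absolute constants.*

Indeed, in this range the last term of Corollary 1 is at most the first, and returning $w_0$ covers the term $L\Delta$.

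### 4.4 The Leading Constant

The first assumption of [1] is named "Lipschitz Gradient", but the inequality displayed there is only
$$F_i(w')\le F_i(w)+\langle\nabla F_i(w),w'-w\rangle+\tfrac L2\|w'-w\|^2. \tag{4}$$
For non-convex losses this is weaker than Assumption 1. Let $\mathcal R^+(T)$ be the minimax error for $C^1$ losses when (4) replaces Assumption 1.

**Theorem 4.** *Fix all parameters except $T$. As $T\to\infty$,*
$$\text{(a)}\ \ \mathcal R^+(T)=(\sqrt2+o(1))\sqrt{\frac{L\Delta V^*}{ET}},\qquad
\text{(b)}\ \ \mathcal R(T)\le(1.3+o(1))\sqrt{\frac{L\Delta V^*}{ET}}.$$

*Proof.* See Appendix D. □

**Remark 4.** The upper bound in (a) is the classical SGD estimate [13]. The new part is the lower bound, which shows that no algorithm improves its constant under (4). In particular, the gain from $V^*$ to $\Lambda^*$ is impossible under (4) alone. Part (b) improves the classical constant for every noise profile once gradients are Lipschitz.

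## 5 Discussion of MS-FedCast

**Convergence Rate:** Table 1 lists the factor $X$ in the leading term $\sqrt{L\Delta X/(ET)}$. Its first row comes from optimizing the learning rates in [1, Theorem 1]. For equal regions, with each client in boundedly many of them, that entry is at least a constant times $V(\mathbf1)$.

*Table 1. Leading terms.*

| Method | Participation | Heterogeneity bound | $X$ |
|---|---|---|---|
| MS-FedAvg [1] | full | needed | $M^{-2}\sum_m\sigma_m^2/N_m$ |
| DeTAG [5], MG-DSGD [6] | full | none in the leading term | $\max_i\sigma_i^2/N$ |
| Gradient tracking [7] | full | none | $V(\mathbf 1)$ |
| D-NSS [8] | total sample budget | none | $V^*$ |
| MS-FedCast | any capacities | none | $\Lambda^*$ (optimal) |

**Comparison to D-NSS:** When $M=K_1=E=1$, rounds count samples. Hölder's inequality and rearrangement give
$$V^*=\Big(\frac1N\sum_i\sigma_i\Big)^2,\qquad\Lambda^*=\frac1{N^3}\Big(\sum_kk^{1/5}\sigma_{(k)}^{4/5}\Big)^{5/2}.$$
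The first quantity is the one proved optimal in [8]. There is no conflict, because that lower bound allows local losses to be $NL$-smooth. Under Assumption 1, the minimizer of $\Lambda$ samples the $k$th noisiest client in proportion to $k^{1/5}\sigma_{(k)}^{4/5}$ rather than $\sigma_{(k)}$.

**Limitations:** The upper bounds concern new or modified algorithms, not MS-FedAvg itself, and their tuning uses $L$, $\Delta$ and the $\sigma_i$. We do not claim that the term $(H+\varrho)L\Delta/T$ is optimal. For one server with partial participation, [10] has a smaller term of this kind. The hard instances have dimension growing with $T$, superpolynomially in Theorem 4. We report no experiments.

## 6 Transmission Latency Analysis

In a sampling round, an active client downloads one vector and uploads one. In a relay round, it downloads at most one vector from each covering server and uploads one per activating server. The load per link is thus no larger than in MS-FedAvg, although forecasts are sent individually rather than broadcast. Under the per-client bandwidth model of [1], bounds on rounds therefore translate into bounds on transmission time. A server stores $O(1)$ vectors for each window length it uses.

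## 7 Related Work

The overlapping architecture is due to [3] and was analyzed for non-convex losses in [1]. Relaying through overlap clients appears in [4], and exact aggregation over a network in [5]. Optimal sampling for a variance criterion is studied in [8], [19]. The analogous criterion for workers of unequal speeds appears in [9]. The closest result to ours is [8].

Several ingredients have precedents. Averaging gradients over time and querying at extrapolated points are both used in [14]. Refreshing smoother components less often is the idea of gradient sliding [15]. Estimate (5) below is a discrete analogue of Dorronsoro's theorem [16]. The rounding in Lemma 1 is that of Lenstra, Shmoys and Tardos [17]. The Moreau envelope was used as a potential for SGD in [18].

Our lower bounds use the Bernoulli masking of Arjevani et al. [11]. Appendix D also uses the zero-chain principle of [12], with a new chain that loses nothing in the constant. Appendix C replaces the chain by a periodic clock shared by all time scales. Lower bounds specific to SGD are given in [20].

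## 8 Conclusion

We determined the optimal noise terms of multi-server FL for arbitrary overlaps, capacities and noise levels, without bounded heterogeneity. With Lipschitz gradients, the rate is governed by the rank-weighted quantity $\Lambda^*$. With one-sided smoothness, it is governed by $V^*$, with constant $\sqrt2$. This paper leaves open the exact constant for Lipschitz gradients and the optimal noise-free term under capacity constraints.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $p$ as an average of active sets, and charge each active client to one server that activates it. This gives $x_{im}\ge0$, supported on $i\in\mathcal N_m$, with $\sum_mx_{im}=p_i$ and $\sum_ix_{im}\le K_m$. Alternately adding and subtracting along a cycle of the support preserves these sums. So we may assume the support is a forest.

Root each tree at a server. Assign a childless client to its parent, which already carries all of its rate. Assign every other client to one of its children. A server receives at most one client of the second kind, so its clients have total rate at most $K_m+1\le2K_m$. Hence they satisfy $\sum1/q_i\le K_m$.

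Give server $m$ exactly $K_m$ channels, and process its clients by increasing $q_i$. Earlier periods divide $q_i$. Of the $K_mq_i$ pairs (channel, residue modulo $q_i$), the earlier clients $i'$ occupy $q_i\sum_{i'}1/q_{i'}\le K_mq_i-1$. Give a free pair to client $i$. □

**Proof of Lemma 2.** All second moments are finite, by induction on $t$. For a sequence of vectors write $\|y\|_2^2=\sum_t\|y_t\|^2$. Put $d_t=w_{t+1}-w_t$ for $0\le t<S$, and $d_t=0$ for other $t\in\mathbb Z$. Sequences of iterates, forecasts and gradients are indexed by $0\le t<S$.

Let $P_j$ replace a sequence by its mean on each block of level $j$. The operators $D_r=P_{r-1}-P_r$, $r\ge1$, are mutually orthogonal projections, and $I-P_j=\sum_{r=1}^jD_r$. Write $G-\nabla f(w)=\zeta+X+Y$, where
$$\zeta=G-\frac1N\sum_iP_{j_i}\nabla F_i(\hat w^{j_i}),$$
$$X=\frac1N\sum_iP_{j_i}\big(\nabla F_i(\hat w^{j_i})-\nabla F_i(w)\big),\qquad Y=\frac1N\sum_i(P_{j_i}-I)\nabla F_i(w).$$
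Let $\bar d_{j,b}$ be the mean of $d$ on $I_{j,b}$. The forecast (1) has slope $\bar d_{j,b-2}$.

*Step 1: sampling error.* Consider a reply of client $i$ for block $b$, conditionally on the past. Its mean is the block mean of $\nabla F_i(\hat w^{j_i})$. Its variance is at most $\sigma_i^2/E+L^2\tau_i^2\|\bar d_{j_i,b-2}\|^2$.

Centered replies are martingale differences, so they are orthogonal. Each $g_{i,b}$ averages $H\tau_i/q_i\ge1$ replies. Sum over $t$, using $\|P_jd\|_2\le\|d\|_2$ and $N^{-2}\sum_i\tau_i^2\le Q^2$. This gives
$$\mathbb E\|\zeta\|_2^2\le S\nu+L^2Q^2\,\mathbb E\|d\|_2^2.$$

*Step 2: forecast error.* We show that every path satisfies
$$\sum_j4^{-j}\|w-\hat w^j\|_2^2\le22^2\|d\|_2^2. \tag{5}$$
Put $\delta_{j,b}=\bar d_{j,b+1}-\bar d_{j,b}$ and $A_j^2=2^j\sum_b\|\delta_{j,b}\|^2$. Since $A_j\le2\|P_jd\|_2$ and $d$ has finite support, $(A_j)$ is square summable.

The even indices $b$ contribute $e_j^2=2\|D_{j+1}d\|_2^2$ to $A_j^2$. For odd indices,
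$$\delta_{j,2b+1}=\delta_{j+1,b}-\tfrac12(\delta_{j,2b}+\delta_{j,2b+2}),$$
so they contribute at most $(A_{j+1}/\sqrt2+e_j)^2$. Therefore $A_j\le2\|D_{j+1}d\|_2+A_{j+1}/\sqrt2$. Taking $\ell_2$ norms in $j$ gives
$$\Big(\sum_jA_j^2\Big)^{1/2}\le\frac{2\|d\|_2}{1-2^{-1/2}}\le7\|d\|_2 .$$

For $t\in I_{j,b}$, formula (1) gives
$$w_t-\hat w^j_t=2^j\delta_{j,b-2}+(t-b2^j)(\delta_{j,b-2}+\delta_{j,b-1})+\sum_{r=1}^j\ \sum_{s=b2^j}^{t-1}(D_rd)_s .$$
On a block of level $r$, the sequence $D_rd$ takes opposite constant values on the two halves. The inner sum thus has norm at most $2^{r-1}\|(D_rd)_t\|$. Hence
$$2^{-j}\|w-\hat w^j\|_2\le3A_j+\sum_{r=1}^j2^{r-1-j}\|D_rd\|_2 .$$
Young's convolution inequality now yields (5). By Cauchy–Schwarz,
$$\|X\|_2\le L\sum_j\mu_j\|w-\hat w^j\|_2\le22LQ\|d\|_2.$$

*Step 3: variation within blocks.* On a block of length $\tau$, any sequence $y$ with mean $\bar y$ satisfies
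$$\sum_t\|y_t-\bar y\|^2=\frac1{2\tau}\sum_{s,t}\|y_s-y_t\|^2\le\frac{\tau^2}6\sum_t\|y_{t+1}-y_t\|^2,$$
where the last sum runs over consecutive pairs in the block. This uses Cauchy–Schwarz and $\sum_{s,t}|s-t|\le\tau^3/3$.

We have $Y=-\sum_rD_ry^r$, where $y^r=\frac1N\sum_{i:j_i\ge r}\nabla F_i(w)$. Also $\|D_ry^r\|_2\le\|(I-P_r)y^r\|_2$. Orthogonality and Young's inequality give
$$\|Y\|_2^2\le\frac{L^2\|d\|_2^2}6\sum_r\Big(\sum_{j\ge r}2^{r-j}\,2^j\mu_j\Big)^2\le L^2Q^2\|d\|_2^2 .$$

Finally, $\|\zeta+X+Y\|_2^2\le2\|\zeta\|_2^2+2\cdot23^2L^2Q^2\|d\|_2^2$. Take expectations and apply Step 1. □

## Appendix B: Proof of Theorem 2

We have $HS>T/6\ge q_i$, so the windows in (3) are admissible. Smoothness and $d_t=-\eta G_t$ give
$$f(w_{t+1})\le f(w_t)-\frac\eta2\|\nabla f(w_t)\|^2+\frac\eta2\|G_t-\nabla f(w_t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|d_t\|^2 .$$
Since $1=\sum_j\mu_j\le2Q$, the step size satisfies $1060\eta^2L^2Q^2+\eta L\le\frac{1060}{1156}+\frac1{17}<1$. Summing over $t$ and using Lemma 2,
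$$\mathbb E\|\nabla f(w_{\rm out})\|^2\le\frac{68LQ\Delta}S+2\nu. \tag{6}$$

To bound $Q$, split the clients into two classes and use the triangle inequality in $\ell_2$. Clients with $\tau_i\le\max\{1,q_i/H\}$ contribute at most $\frac1N\sum_i(1+q_i/H)$. The others have $\tau_i\le2\lambda(v_i/\pi_i)^{1/3}$. Any set $U$ of clients satisfies $|U|^2\le2\sum_{i\in U}\pi_i$. Applied at each level, this bounds the squared contribution of the second class by $2N^{-2}\sum\pi_i\tau_i^2\le8\lambda^2J/N^2$. Thus
$$Q\le1+\frac4{NH}\sum_i\frac1{p_i}+\frac{2\sqrt2\,\lambda\sqrt J}N .$$

Next, $1/\tau_i\le1/S+\lambda^{-1}(\pi_i/v_i)^{1/3}$ and $\sigma_i^2q_i\le4v_i$. Hence
$$\nu\le\frac{4V}{EHS}+\frac{4J}{N^2EH\lambda}.$$
Insert both bounds in (6), and use $HS>T/6$. The two terms containing $\lambda$ total at most $(68\sqrt2+96)\sqrt{L\Delta\Lambda/(ET)}$, and $68\sqrt2+96<193$. The other terms are as stated. □

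## Appendix C: Proof of Theorem 3

Take $w_0=0$ and $B=20(NET+1)$. A *key* is a uniformly random standard basis vector of $\mathbb R^B$. All keys are independent. It suffices to bound the error averaged over the keys.

**Step 1: one time scale.** Fix three $C^\infty$ functions:

- $\beta:\mathbb R\to[0,1]$ equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$, with $|\beta'|\le2$ and $\int\beta=2$.
- $\phi:[0,\infty)\to[0,1]$ is nonincreasing, equals $1$ on $[0,1/16]$, and vanishes on $[1/4,\infty)$.
- $\chi$ is odd, equals the identity on $[-2,2]$, is constant on $[3,\infty)$, and has $0\le\chi'\le1$.

Let $n\ge3$ and $0<\theta\le1$. For $0\le k<n$, put $\beta_k(s)=\sum_{l\in\mathbb Z}\beta(s-k-ln)$. Define the $n$-periodic function $R_k$ by $R_k'=\beta_k-2/n$ and $\min R_k=0$. Then $0\le R_k\le2$. For keys $u_k$, a clock $s\in\mathbb R$, and $z_k\in\mathbb R^B$, set
$$C(s,z)=\sum_k\Big[\tfrac12\|z_k\|^2-20R_k(s)\,\phi(\|z_k-u_k\|^2)\Big],$$
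$$U(s,z)=-\frac1\theta\sum_k\beta_k(s)\,\chi(\theta\langle u_k,z_k\rangle).$$
For $n=1$, use instead $C=\frac12\|z_0\|^2$ and $U=-\langle u_0,z_0\rangle$. In both cases $\Psi=C+U$ satisfies $\Psi(0,0)=0$ and $\Psi\ge-41n$.

Call key $k$ *solved* if $\|z_k-u_k\|<1/2$. Let $\mathrm{fr}(z)$ be the fraction of solved keys. We claim that, at every point,
$$-\partial_s\Psi+321\|\nabla_z\Psi\|^2\ge10-40\,\mathrm{fr}(z). \tag{7}$$
For $n=1$ this follows from $\nabla_z\Psi=z_0-u_0$.

For $n\ge3$, put $\gamma_k=\|\nabla_{z_k}\Psi\|$ and $\phi_k=\phi(\|z_k-u_k\|^2)$. If $\|z_k\|>2$, then $\gamma_k\ge\|z_k\|-1>1$. So always $\|z_k\|\le2+\gamma_k$, and hence $2\|z_k\|\le5+\gamma_k^2$.

Let $k_0=\lfloor s\rfloor\bmod n$, so that $\beta_{k_0}(s)=1$. If $\|z_{k_0}\|\le2$, then
$$\nabla_{z_{k_0}}\Psi=(1-40R_{k_0}\phi')(z_{k_0}-u_{k_0}),$$
and the scalar factor is at least $1$. Thus either $\phi_{k_0}=1$ or $\gamma_{k_0}>1/4$, whatever the norm of $z_{k_0}$. It follows that $\phi_{k_0}\ge1-16\gamma_{k_0}^2$. At most two of the $\beta_k'(s)$ are nonzero, so
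$$-\partial_s\Psi\ge20\phi_{k_0}-\frac{40}n\sum_k\phi_k-\sum_{k:\beta_k'(s)\ne0}2\|z_k\|\ge10-40\,\mathrm{fr}(z)-321\sum_k\gamma_k^2 .$$
This proves (7).

Call key $k$ *live* at $s$ if $s\in(k-1,k+2)+n\mathbb Z$. At most three keys are live at once, and for $n=1$ the only key is always live. Also $\sum_kR_k'(s)^2\le5$, and the Hessians in $z$ are block diagonal. So an absolute constant $C_0\ge1$ bounds the Hessian of $C$, and both the gradient and the Hessian of $\sum_k\beta_k(s)\chi(\langle u_k,z_k\rangle)$.

**Step 2: grouping the clients.** Let $p$ minimize $J$, with ranks $\pi_i$. By the rearrangement inequality, $J(p')\le\sum_i\pi_i^{1/3}(\sigma_i^2/p_i')^{2/3}$ for all $p'$, with equality at $p$. Hence $p$ also minimizes the right side. Its first-order condition is
$$\sum_i\pi_i^{1/3}v_i^{2/3}\,\frac{p_i'}{p_i}\le J\qquad\text{for all }p'\in\mathcal P. \tag{8}$$

For $0\le j\le\log_2N$, let $\mathcal G_j$ contain the clients with ranks in $(2^{j-1},2^j]$. Put
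$$\alpha_j=\frac{|\mathcal G_j|}N,\qquad J'=\sum_j|\mathcal G_j|^{4/3}v_{(2^j)}^{2/3},\qquad\theta_j^2=\frac{|\mathcal G_j|^{4/3}v_{(2^j)}^{2/3}}{J'} .$$
Grouping the ranks into the ranges $[2^j,2^{j+1})$ shows $J\le2^{5/3}J'\le4J'$. For $i\in\mathcal G_j$ we have $|\mathcal G_j|\le\pi_i$ and $v_{(2^j)}\le v_i$. So (8) gives, for all $p'\in\mathcal P$,
$$\sum_j\frac{\theta_j^5}{\alpha_j^3}\sum_{i\in\mathcal G_j}\frac{p_i'}{\sigma_i^2}
=\frac{N^3}{J'^{5/2}}\sum_j\sum_{i\in\mathcal G_j}\frac{|\mathcal G_j|^{1/3}v_{(2^j)}^{5/3}}{v_i}\frac{p_i'}{p_i}
\le\frac{N^3J}{J'^{5/2}}\le\frac{32}{\Lambda^*}. \tag{9}$$
From now on keep only the groups with $\theta_j\ge\alpha_j/2$. Since $\sum_j\alpha_j^2\le1$, the kept groups satisfy $3/4\le\sum_j\theta_j^2\le1$.

**Step 3: the instance.** Let $0<\epsilon^2\le L\Delta/(82C_0)$. Put
$$n_j^\circ=\frac{L\Delta\alpha_j}{164C_0\epsilon^2\theta_j},\qquad n_j=\begin{cases}\lfloor n_j^\circ\rfloor,&n_j^\circ\ge3,\\1,&\text{otherwise,}\end{cases}\qquad\rho_j=\frac{\Delta}{41\epsilon n_j}.$$
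Then $n_j\ge n_j^\circ/3$. If $n_j\ge3$, then $\rho_j\ge4C_0\epsilon\theta_j/(L\alpha_j)$. In both cases $\rho_j\ge2C_0\epsilon/L$.

Let $C_j,U_j$ be the functions of Step 1 with parameters $n_j,\theta_j$ and their own keys. The model is $w=(x,(y_j)_j)$, where the scalar $x$ is shared by all groups. Define
$$c(w)=\sum_j\epsilon\theta_j^2\rho_j\,C_j\Big(\frac x{\rho_j},\frac{y_j}{\theta_j\rho_j}\Big),\qquad
h_j(w)=\epsilon\theta_j^2\rho_j\,U_j\Big(\frac x{\rho_j},\frac{y_j}{\theta_j\rho_j}\Big).$$
Set $F_i=c+h_j/\alpha_j$ for $i\in\mathcal G_j$, and $F_i=c$ for the remaining clients. Then $f=c+\sum_jh_j$, so $f(0)=0$ and $f\ge-\Delta$.

The second derivative of $c$ in a direction $(x',y')$ is at most
$$\sum_j\frac{C_0\epsilon}{\rho_j}\big(\theta_j^2x'^2+\|y_j'\|^2\big)\le\frac L2\|(x',y')\|^2$$
in absolute value. If $n_j=1$, then $h_j$ is linear. Otherwise $\|\nabla^2h_j\|\le C_0\epsilon\theta_j/\rho_j\le L\alpha_j/4$. So Assumption 1 holds. In both cases $\|\nabla h_j\|\le C_0\epsilon\theta_j$.

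Client $i\in\mathcal G_j$ returns
$$\nabla c+\frac{\xi}{r_i}\,\frac{\nabla h_j}{\alpha_j},\qquad \xi\sim\mathrm{Bernoulli}(r_i),\qquad r_i=\min\Big\{1,\frac{C_0^2\epsilon^2\theta_j^2}{\alpha_j^2\sigma_i^2}\Big\}.$$
The remaining clients return $\nabla c$. Assumptions 2 and 3 hold.

We have $\partial_xf=\epsilon\sum_j\theta_j^2\partial_s\Psi_j$ and $\nabla_{y_j}f=\epsilon\theta_j\nabla_z\Psi_j$. Multiply (7) by $\theta_j^2$, sum over $j$, and use $-a\le1+a^2$ with $a=\partial_xf/\epsilon$. This gives
$$\frac{321\|\nabla f(w)\|^2}{\epsilon^2}\ge6.5-40\sum_j\theta_j^2\,\mathrm{fr}_j(w). \tag{10}$$

**Step 4: few keys are solved.** List all evaluations in order, and call one with $\xi=1$ a *success*. A key of group $j$ is *exposed* if a client of $\mathcal G_j$ has a success at a point where that key is live.

Fix a key. Run the algorithm again with the same randomness, but delete from the oracle all terms containing this key. The new run is independent of the key. It produces at most $NET+1$ points, including the output. Each point solves at most one of the $B$ possible values of the key. So with probability at least $19/20$, none of them solves the true value.

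If this happens and the key is not exposed in the original run, the deleted terms contribute nothing to any reply. By induction, the two runs then coincide. Therefore
$$\Pr(\text{the output solves the key})\le\Pr(\text{the key is exposed})+\tfrac1{20}. \tag{11}$$

Let $p_i'$ be the expected fraction of rounds in which client $i$ is active. Then $p'\in\mathcal P$. Group $j$ has at most $ET\sum_{i\in\mathcal G_j}p_i'r_i$ successes in expectation, and each exposes at most three keys. By (11), $n_j\ge n_j^\circ/3$ and (9),
$$\mathbb E\sum_j\theta_j^2\,\mathrm{fr}_j(w_{\rm out})\le\frac1{20}+\frac{1476\,C_0^3ET\epsilon^4}{L\Delta}\cdot\frac{32}{\Lambda^*}.$$
Choose $\epsilon^2=c_1\min\{L\Delta,\sqrt{L\Delta\Lambda^*/(ET)}\}$ with a small absolute constant $c_1$. The right side is then at most $1/10$, and (10) gives $\mathbb E\|\nabla f(w_{\rm out})\|^2\ge\epsilon^2/129$.

**Step 5: the term $V^*/(ET)$.** Now let $p$ minimize $V$, and put $a_i=v_i/(NV^*)$. The $a_i$ have mean one. The first-order condition $\sum_iv_ip_i'/p_i\le\sum_iv_i$ becomes
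$$\sum_i\frac{p_i'a_i^2}{\sigma_i^2}\le\frac1{V^*}\qquad\text{for all }p'\in\mathcal P. \tag{12}$$
Take one key $u$, and let
$$F_i(w)=\tfrac L2\|w\|^2-a_i\epsilon\langle u,w\rangle,\qquad\epsilon^2=\min\{L\Delta,V^*/(4ET)\}.$$
The initial gap is $\epsilon^2/(2L)\le\Delta$. Mask the linear term as before, with $r_i=\min\{1,a_i^2\epsilon^2/\sigma_i^2\}$.

By (12), the expected number of successes is at most $1/4$. The argument for (11) shows that $\|Lw_{\rm out}/\epsilon-u\|\ge1/2$ with probability at least $0.7$. On that event $\|\nabla f(w_{\rm out})\|^2\ge\epsilon^2/4$. The larger of the bounds in Steps 4 and 5 proves the theorem. □

## Appendix D: Proof of Theorem 4

**Upper bound in (a).** Let $p$ minimize $V$, and put $W=\lceil T^{1/4}\rceil$. By Carathéodory's theorem, $p$ is an average of at most $N+1$ active sets. So in $W$ rounds we can activate each client $i$ at least $p_iW-N-1$ times. Average each client's gradients at a common model, and relay the average over clients. This gives an unbiased estimate of $\nabla f$ with variance at most $\nu=(1+o(1))V^*/(EW)$.

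Run $S=\lfloor T/(W+H)\rfloor$ SGD steps with these estimates. By (4),
$$\Big(1-\frac{L\eta}2\Big)\frac1S\sum_{t<S}\mathbb E\|\nabla f(w_t)\|^2\le\frac\Delta{\eta S}+\frac{L\eta\nu}2 .$$
Take $\eta=\sqrt{2\Delta/(L\nu S)}$, which tends to zero, and output a uniformly random iterate.

**Proof of (b).** Let $\Phi(w)=\min_x\{f(x)+\frac{3L}2\|x-w\|^2\}$, with minimizer $x(w)$. Put $g=\nabla f(w)$ and $\tilde g=\nabla f(x(w))=3L(w-x(w))$. Testing the minimum for $\Phi(w+d)$ at $x(w)+\frac34d$ gives
$$\Phi(w+d)\le\Phi(w)+\langle\tilde g,d\rangle+\tfrac{3L}8\|d\|^2 .$$
Since $\|g-\tilde g\|\le\|\tilde g\|/3$, we have $\langle g,\tilde g\rangle\ge\frac12\|g\|^2+\frac49\|\tilde g\|^2$. Also $\Phi(w_0)-\inf\Phi\le\Delta$. The same SGD with $\eta=\sqrt{8\Delta/(3L\nu S)}$ therefore satisfies
$$\frac1S\sum_{t<S}\mathbb E\Big[\tfrac12\|g_t\|^2+\tfrac49\|\tilde g_t\|^2\Big]\le(1+o(1))\sqrt{\frac{3L\Delta V^*}{2ET}} .$$
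Choose $t$ uniformly. Return $w_t$ with probability $9/17$, and $x(w_t)$ otherwise. The resulting constant is $\frac{18}{17}\sqrt{3/2}<1.3$.

It remains to approximate $x(w_t)$. It is the fixed point of the $\frac13$-contraction $x\mapsto w_t-\nabla f(x)/(3L)$. Iterate this map $\lceil\ln T\rceil$ times from $w_t$, estimating each gradient over $\lceil T^{3/4}\rceil$ rounds. The mean squared distance to $x(w_t)$ starts at $O(T^{-1/2})$. Each step multiplies it by at most $1/9$ and adds $O(T^{-3/4})$, so it ends at $o(T^{-1/2})$. This takes $o(T)$ rounds, which we reserve in advance. Neither change affects the constant.

**Lower bound in (a).** Fix $\gamma>1$, and put
$$n=\Big\lceil\gamma\sqrt{2L\Delta ET/V^*}\Big\rceil,\quad\delta=n^{-2},\quad\kappa_k=\tfrac14(\delta/4)^k,\quad\epsilon^2=\frac{2L\Delta}{n(1+\delta)^2}.$$

*The chain.* Let $\psi_\kappa$ be the convex $C^1$ function with $\psi_\kappa(0)=0$ and $\psi_\kappa'(a)=\min\{1,\max\{a,0\}/\kappa\}$. Take keys $u_1,\dots,u_n\in\mathbb R^B$, with a new $B$ chosen below. For $z=(z_1,\dots,z_n)$, put $x_0=1$ and $x_k=\langle u_k,z_k\rangle$. Define
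$$\ell_k=\psi_{\kappa_k}\Big(x_k-\kappa_k+\delta\,\psi_{\kappa_{k-1}}(|x_{k-1}|-\kappa_{k-1})\Big),\qquad h_k=\sum_{l=1}^k\ell_l .$$
These functions are nonnegative, convex and $C^1$. Moreover $h_k(0)\le1$ and $\|\nabla h_k\|\le(1+\delta)\sqrt n$.

Suppose $|x_n|\le\kappa_n$. Let $k\ge1$ be the least index with $|x_k|<3\kappa_k$. Then $|x_{k-1}|\ge3\kappa_{k-1}$, so the outer argument in $\ell_k$ is at least $-4\kappa_k+\frac32\delta\kappa_{k-1}=2\kappa_k$. Hence $\partial h_n/\partial x_k\ge1-\delta$, while $x_k\le\delta$. This shows
$$|x_n|\le\kappa_n\ \Longrightarrow\ \|z-\nabla h_n(z)\|\ge1-2\delta. \tag{13}$$

*Large queries.* Put $\omega(z)=\frac14\|z\|^2-10n$ and $\Gamma_k=\omega+\psi_1(h_k-\omega)$, with $\Gamma_{n+1}=\Gamma_n$. The map $(a,b)\mapsto b+\psi_1(a-b)$ is convex and nondecreasing in both arguments, so $\Gamma_k$ is convex. Its gradient is a convex combination of $\nabla h_k$ and $z/2$. Consequently:

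- If $\|z\|\le6\sqrt n$, then $\Gamma_k=h_k-\frac12$ and $\nabla\Gamma_k=\nabla h_k$.
- If $\|z\|\ge6\sqrt n$, then $\|\nabla\Gamma_k\|\le\|z\|/2$. So $\frac12\|z\|^2-\Gamma_n$ has radial derivative at least $3$.
- If $\|z\|\ge12\sqrt n$, then $h_k\le\omega$, so $\nabla\Gamma_k=z/2$ for every $k$.

With the $a_i$ of (12), define
$$F_i(w)=\frac{\epsilon^2}L\Big(\tfrac12\|z\|^2-a_i\Gamma_n(z)\Big),\qquad z=Lw/\epsilon .$$
Convexity of $\Gamma_n$ gives (4). The first two facts give $f(0)-\inf f\le\frac{\epsilon^2}{2L}n(1+\delta)^2=\Delta$.

*The oracle.* Let $k=k(z)$ be the largest index with $|x_k|>\kappa_k$. For $l\ge k+2$, both $\ell_l$ and its gradient vanish at $z$. So $\nabla\Gamma_n=\nabla\Gamma_{k+1}$ there.

If $k<n$ and $\|z\|\le12\sqrt n$, then $\ell_{k+1}\le12\delta\sqrt n$. Since $\psi_1'$ is $1$-Lipschitz,
$$\|\nabla\Gamma_{k+1}-\nabla\Gamma_k\|\le\|\nabla\ell_{k+1}\|+\ell_{k+1}\,\|\nabla h_k-z/2\|\le1+97/n .$$
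In all other cases this difference is zero. Client $i$ returns
$$\epsilon\Big(z-a_i\nabla\Gamma_k-\frac{a_i\xi}{r_i}(\nabla\Gamma_{k+1}-\nabla\Gamma_k)\Big),\qquad r_i=\min\Big\{1,\frac{a_i^2\epsilon^2(1+97/n)^2}{\sigma_i^2}\Big\},$$
where $\xi\sim\mathrm{Bernoulli}(r_i)$. Assumptions 2 and 3 hold.

*Progress requires successes.* Consider an auxiliary run with the same randomness, in which the maximum defining $k(z)$ is restricted to indices not exceeding the number of earlier successes. This run does not use $u_l$ before its $l$th success.

A point of norm at most $12\sqrt n$ has at most $144n/\kappa_n^2$ coordinates exceeding $\kappa_n$ in absolute value. Call such a point *lucky* if $|x_l|>\kappa_l$ for some $l$ above the number of earlier successes. By a union bound, the auxiliary run has a lucky query or output with probability at most $144n^2(NET+1)/(\kappa_n^2B)$. Choose $B$ so that this is at most $1/n$. If there is no lucky point, the true and auxiliary runs coincide.

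*Counting successes.* Apply (12) to each round's active set. The conditional success probabilities of all evaluations sum to at most
$$\bar n=ET\epsilon^2(1+97/n)^2/V^*=(\gamma^{-2}+o(1))\,n .$$
The number of successes minus that sum is a martingale with variance at most $\bar n$. By Chebyshev's inequality, there are fewer than $n$ successes with probability $1-o(1)$.

So with probability $1-o(1)$, the output has $\|z\|\ge6\sqrt n$ or $|x_n|\le\kappa_n$. In either case $\|\nabla f(w_{\rm out})\|\ge(1-2\delta)\epsilon$, by the facts above and (13). Finally, $\epsilon^2=(\gamma^{-1}+o(1))\sqrt{2L\Delta V^*/(ET)}$. Let $\gamma\downarrow1$. □
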